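# ON CLASSES OF QUASICONVEX FUNCTIONS CLOSED UNDER ADDITION, AND THEIR DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Duality theorems of Mond–Weir type assume that nonnegative combinations of the constraints are quasiconvex. We study convex cones of continuous quasiconvex functions on an open convex set in $\mathbb R^n$ which are separating, that is, for any $x\ne u$ some member is smaller at $x$ than at $u$. The members of such a cone become simultaneously convex when each line is suitably parametrized. For $n\ge2$, with no differentiability assumption, they have local modulus of continuity $O(r\exp(A\sqrt{\log(1/r)}))$, where the square root cannot be replaced by a smaller power. They also admit compact convex subdifferentials with an exact sum rule and a common invexity kernel. Every bounded continuous projectively flat reversible spray gives a maximal cone, and for $n\ge2$ only a finite dimensional family of these can be made convex by a change of variables. Duality theorems follow for nondifferentiable programs with data in separating cones.

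**Key words:** *sums of quasiconvex functions, generalized convexity, subdifferential, Mond–Weir duality, projectively flat spray*

**Mathematics Subject Classification:** *26B25, 49J52, 90C26, 90C46*

## 1 Introduction

In [9], Mond and Weir showed that duality survives when convexity of the constraints is weakened to quasiconvexity of their weighted sums. Yang and Yang [17] applied this scheme to the problem

$$\text{(P)}\qquad \text{minimize}\quad f(x)+s(x|C)\qquad\text{subject to}\quad g_i(x)\ge0,\quad i=1,\dots,m,$$

where $f,g_i$ are twice differentiable and $s(x|C)=\max_{w\in C}w^Tx$ for a compact convex set $C$. They split the indices into blocks $I_0,\dots,I_r$, and assume generalized pseudoconvexity of $f+w^T(\cdot)-\sum_{i\in I_0}y_ig_i$ and generalized quasiconvexity of each $-\sum_{i\in I_\alpha}y_ig_i$.

The multipliers are not known in advance. To verify such a hypothesis with ordinary quasiconvexity, one therefore wants a class of quasiconvex functions that is closed under nonnegative combinations. Theorem 4.1 below shows that Lagrangian duality on all segments requires exactly the same property. The familiar classes are the convex functions, and the ratios of nonnegative convex functions to a fixed positive concave function. This raises two questions. What are the other classes? Does closure under addition restore the subdifferential calculus that quasiconvex functions lack in general (see [11])?

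Debreu and Koopmans [2], and then Crouzeix and Lindberg [1], proved that quasiconvexity of a sum in *separate variables* forces strong regularity of the summands. For functions of the same variable, the condition was studied as $*$-quasiconvexity by Jeyakumar, Oettli and Natividad [5], and in a three point form by Tanaka [15]. Quah and Strulovici [12] gave a one dimensional criterion in terms of monotone ratios. Flores-Bazán, García and Hadjisavvas [3] characterized the narrower families whose sums remain quasiconvex after arbitrary monotone rescalings. We know of no earlier regularity theorem or sum rule that follows from closure under addition when the variables are not separated.

In this paper, we answer both questions for separating classes of continuous functions. Section 2 shows that they consist of convex functions along reparametrized lines. This step is elementary and close in spirit to [5, 12, 15]. The main results are Theorems 2.8 and 2.9: in dimension at least two, the members are almost Lipschitz and have an additive subdifferential. Section 3 constructs an infinite dimensional family of maximal classes. Section 4 treats duality for (P), and Section 5 shows that the regularity exponent is sharp.

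## 2 First Order Structure

Throughout, $D\subset\mathbb R^n$ is nonempty, open and convex, and $|\cdot|$ is the Euclidean norm.

**Definition 2.1.** An *additive class* on $D$ is a convex cone $K$ of continuous quasiconvex functions $D\to\mathbb R$. A cone $K$ is *separating* if, for all $x\ne u$ in $D$, some $f\in K$ satisfies $f(x)<f(u)$.

For example, $K$ is separating if every point of $D$ is the unique minimizer of some member.

**Theorem 2.2 (Convexity along lines).** *A separating convex cone $K$ of continuous functions is an additive class if and only if, for every line $\ell$ meeting $D$, there is a continuous strictly monotone $\sigma:\ell\cap D\to\mathbb R$ such that every $f\in K$ is a convex function of $\sigma$ on $\ell\cap D$.*

*Proof.* Sufficiency is clear. For necessity, identify $\ell\cap D$ with an interval. For $a<c<b$, let $\Lambda(a,c,b)$ be the compact set of $\lambda\in[0,1]$ such that

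$$f(c)\le(1-\lambda)f(a)+\lambda f(b)\quad\text{for all }f\in K .$$

The convex cone $\{(f(c)-f(a),f(c)-f(b)):f\in K\}$ misses the open positive quadrant. Separating these two sets shows that $\Lambda(a,c,b)\neq\emptyset$. Since $K$ is separating, $\Lambda(a,c,b)\subset(0,1)$.

Fix $t_0<t_1$. On a finite set $S\supset\{t_0,t_1\}$, construct recursively a strictly increasing $\sigma_S$ such that

$$\sigma_S(c)=(1-\lambda)\sigma_S(a)+\lambda\sigma_S(b)\quad\text{for some }\lambda\in\Lambda(a,c,b) \tag{2.1}$$

for consecutive triples. Normalize it by $\sigma_S(t_0)=0$ and $\sigma_S(t_1)=1$. The successive slopes of every $f\in K$ with respect to $\sigma_S$ are nondecreasing, so (2.1) holds for all triples in $S$.

In particular, $\sigma_S(t)$ is bounded independently of $S$ for each $t$. By Tychonoff's theorem a subnet converges pointwise to a nondecreasing $\sigma$ that satisfies (2.1) for all triples. If $\sigma$ took one value twice, (2.1) would make it constant. Hence it is strictly increasing.

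Given $a<b$, choose $f$ with $f(b)<f(a)$. As $c\downarrow a$,

$$\frac{\sigma(c)-\sigma(a)}{\sigma(b)-\sigma(a)}\le\frac{f(a)-f(c)}{f(a)-f(b)}\to0 .$$

Left continuity is proved in the same way. Now (2.1) gives the asserted convexity. □

On a single line $\sigma$ can be any homeomorphism. We now show that crossing lines constrain one another. For the rest of this section, $n\ge2$.

**Definition 2.3.** An injective map $H=(h_1,\dots,h_k)$ on an open convex set $U$ is a *frame*, with constants $0<\eta\le1\le L$, if the $h_i$ generate an additive class and every unit vector $v$ has an index $i(v)$ such that

$$|H(x')-H(x)|\le L\,\big(h_{i(v)}(x)-h_{i(v)}(x')\big) \tag{2.2}$$

whenever $x\neq x'$ lie in $U$ and $(x'-x)/|x'-x|$ is within $\eta$ of $v$.

The class generated by a frame is separating. The restriction of a frame to a plane is again a frame. Unless stated otherwise, constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\eta,L,k$.

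**Lemma 2.4.** *Let $K$ be a separating additive class and $x_0\in D$. There are a closed ball $B\subset D$, an open ball $U\subset B$ centred at $x_0$, a constant $A$, and a frame $H$ on $U$ with components in $K$, such that*

$$|f(x')-f(x)|\le A\operatorname{osc}_B(f)\,|H(x')-H(x)|\qquad(f\in K,\ x,x'\in U). \tag{2.3}$$

*Proof.* Let $B\subset D$ have centre $x_0$ and radius $4R$. For each unit $v$, some $h\in K$ satisfies $h(x_0+2Rv)-h(x_0+3Rv)>1$. By continuity and compactness of the sphere, there are $h_1,\dots,h_k\in K$, $\eta>0$, indices $i(v)$, and a ball $U$ of radius at most $R$ such that

$$h_{i(v)}(x+2Rv')-h_{i(v)}(x+3Rv')\ge1$$

for $x\in U$ and unit vectors $v,v'$ with $|v'-v|\le\eta$.

Let $x'=x+tv'\in U$ with $t>0$. By Theorem 2.2 there is $\lambda>0$ such that

$$f(x')-f(x)\le\lambda\,\big(f(x+3Rv')-f(x+2Rv')\big)\quad\text{for all }f\in K.$$

Taking $f=h_{i(v)}$ gives $h_{i(v)}(x)-h_{i(v)}(x')\ge\lambda$. Thus $H$ is injective, and

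$$f(x')-f(x)\le\operatorname{osc}_B(f)\,\big(h_{i(v)}(x)-h_{i(v)}(x')\big). \tag{2.4}$$

In the opposite direction, $f(x)-f(x')\le\operatorname{osc}_B(f)(h_{i(-v)}(x')-h_{i(-v)}(x))$. The last difference is bounded by (2.4) applied to $h_{i(-v)}$. These bounds give (2.2) and (2.3). □

For a frame, put $\omega(x,r)=\max_{|x'-x|\le r}|H(x')-H(x)|$. The next lemma is a quasisymmetry property, analogous to Kovalev's for $\delta$-monotone maps [6].

**Lemma 2.5.** *There are $A_0,\alpha>0$, depending only on the frame constants, such that whenever the ball of radius $A_0r$ about $x$ lies in $U$,*

$$\omega(x,2r)\lesssim|H(x+rv)-H(x)|,\qquad \omega(x,\theta r)\lesssim\theta^\alpha\omega(x,r) \tag{2.5}$$

*for all unit $v$ and $0<\theta\le1$.*

*Proof.* The function $\phi(t)=h_{i(v)}(x)-h_{i(v)}(x+tv)$ is increasing and comparable to $|H(x+tv)-H(x)|$. If $v'$ is a unit vector with $|v'-v|\le\eta/2$, the direction of $2v-v'$ is within $\eta$ of $v$. Hence $h_{i(v)}(x+tv')\ge h_{i(v)}(x+2tv)$, and (2.2) yields

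$$|H(x+tv')-H(x)|\le L\,|H(x+2tv)-H(x)| .$$

Since $n\ge2$, any two unit vectors are joined by $N=\lceil2\pi/\eta\rceil$ such steps. Therefore $\omega(x,t)\lesssim\phi(2^Nt)$.

Apply this at $x+tv$, with direction $-v$ and radius $2^{-N}t$. We get $\phi((1+2^{-N})t)\lesssim\phi(t)$. Iteration gives $\phi(2^{N+1}t)\lesssim\phi(t)$, which proves the first inequality.

That inequality, used at $x+tv$, gives $\phi(t)\lesssim\phi(2t)-\phi(t)$. So $\phi(2t)\ge2^\alpha\phi(t)$ for some $\alpha>0$, and the second inequality follows. □

By (2.5), the maps $v\mapsto(H(u+rv)-H(u))/\omega(u,r)$ are bounded and equicontinuous on bounded sets as $r\downarrow0$. Their values at two fixed distinct points stay a positive distance apart. Thus they have locally uniform subsequential limits, which we call *blow-ups* at $u$. Each blow-up is a frame on the whole space, with the same constants and indices.

Now restrict a frame to a plane with orthonormal coordinates $(t,z)$, whose first axis has direction $v$. Put

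$$p_0=\eta/8,\qquad \tau=-h_{i(v)},\qquad G=H+Lh_{i(-v)}\mathbf 1,\qquad\mathbf 1=(1,\dots,1)^T.$$

The increments of $G$ and $H$ have comparable norms. Along a line of slope $p$ with $|p|\le4p_0$, oriented by increasing $t$, the function $\tau$ is strictly increasing and concave in $\sigma$. Each component of $G$ is nondecreasing and convex in $\sigma$. Consequently *each component of $G$ is a convex function of $\tau$ on such a line*, with slopes $O(1)$.

**Lemma 2.6.** *At almost every point $X$ of the planar domain, the derivative $q(X,p)=dG/d\tau$ along the line of slope $p$ exists for all $|p|\le4p_0$. It is smooth in $p$, and*

$$|q|+|q_{pp}|\lesssim1,\qquad|q_p|\asymp1 .$$

*Proof.* The right derivative $q^+(X,p)$ exists everywhere and is bounded and measurable in $X$. Fix three distinct admissible slopes $p_1,p_2,p_3$, and let $X$ be a Lebesgue point of the three functions $q^+(\cdot,p_l)$. Let $\bar\Phi=(\bar\tau,\bar G)$ come from a planar blow-up at $X$.

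Along a subsequence, $q^+(X+r\,\cdot,p_l)$ converges almost everywhere to $q^+(X,p_l)$. The slope of a chord of a convex function lies between the right derivatives at its ends. So on a dense set of segments of slope $p_l$, and by continuity on all of them, the increment of $\bar\Phi$ is parallel to $e_l=(1,q^+(X,p_l))$.

The $e_l$ are pairwise independent, since otherwise $\bar\Phi$ would map the plane continuously and injectively into a line. Choose linear coordinates $(\xi_1,\xi_2)$ in which the three directions are $(1,0),(0,1),(1,-1)$. The first two directions give

$$\bar\Phi=\phi_1(\xi_1)e_1+\phi_2(\xi_2)e_2 .$$

The third shows that $c_1\phi_1(\xi_1)+c_2\phi_2(\xi_2)$ depends only on $\xi_1+\xi_2$, for some $c_1c_2\ne0$. As $\phi_1(0)=\phi_2(0)=0$, both functions are additive and continuous. Hence $\bar\Phi$ is linear.

For every $|p|\le4p_0$, both one-sided derivatives at $X$ therefore equal $\bar G(1,p)/\bar\tau(1,p)$. By (2.2) and (2.5), we have $|\bar G(\xi)|\asymp|\xi|$, $|\bar\tau(\xi)|\lesssim|\xi|$ and $\bar\tau(1,p)\asymp1$. This gives the upper bounds. Finally,

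$$q_p=\frac{\bar G(\xi)}{\bar\tau(1,p)^2},\qquad \xi=\bar\tau(1,p)\,(0,1)-\bar\tau(0,1)\,(1,p),$$

and $|\xi|\gtrsim1$ because $\det((1,p),\xi)=\bar\tau(1,p)$. □

Call $t>0$ *regular* if the conclusion of Lemma 2.6 holds at almost every point of the domain with first coordinate $t$. Almost every $t$ is regular. Fix a smooth $\psi\ge0$, supported in $(-3p_0,3p_0)$ and equal to $1$ on $[-2p_0,2p_0]$. Define

$$\mu(t)=\int\psi(p)\,\mathbf 1^Tq((t,pt),p)\,dp,\qquad \nu(t,p)=|q_p((t,pt),p)|,$$

$$S(a,c,p)=\frac{\tau(c,pc)-\tau(a,pa)}{c-a}.$$

Here $q_p$ always denotes the derivative in the second argument. On regular values, $\mu$ is nondecreasing and $O(1)$, and $\nu\asymp1$.

**Lemma 2.7.** *Let $0<a<c<b$, with $a,b$ regular. Suppose that $U$ contains the ball of radius $A_1b$ about the origin of the plane, where $A_1$ is sufficiently large in terms of the frame constants. Then*

$$\int_{-p_0}^{p_0}\left|\log\frac{\nu(a,p)\,S(a,c,p)}{\nu(b,p)\,S(c,b,p)}\right|dp\lesssim\sqrt{\mu(b)-\mu(a)}, \tag{2.6}$$

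*with a constant that may also depend on the ratios $a:c:b$.*

*Proof.* Rescale so that $b=1$ and $\omega(0,1)=1$, and put $\delta=\mu(b)-\mu(a)$. The total increase of $q$ along the line $z=pt+\theta$ between $t=a$ and $t=b$ is

$$V(p,\theta)=\mathbf 1^T\big[q((b,pb+\theta),p)-q((a,pa+\theta),p)\big]\ge0 .$$

Let $M(\theta)=\int\psi(p)V(p,\theta)\,dp$, so that $M(0)=\delta$. For $t\in\{a,b\}$ and small $|\theta|$,

$$\int\psi(p)\,q((t,pt+\theta),p)\,dp=\int\psi(p-\theta/t)\,q((t,pt),p-\theta/t)\,dp .$$

By Lemma 2.6, $|M''|\lesssim1$. Since $M\ge0$, it follows that

$$M(\theta)\le M(\theta)+M(-\theta)\lesssim\delta+\theta^2. \tag{2.7}$$

For small $\theta>0$ and $|p|\le p_0$, consider the triangle

$$X=(a,pa),\qquad Z=(c,pc+\theta),\qquad Y=(b,pb).$$

The lines $XZ$ and $ZY$ have slopes $p+\theta/(c-a)$ and $p-\theta/(b-c)$. Their intercepts, $-\theta a/(c-a)$ and $\theta b/(b-c)$, do not depend on $p$. Let $W(p)$ be the sum of the values of $V$ for the three lines carrying the sides. By (2.7),

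$$\int_{-p_0}^{p_0}W\,dp\lesssim\delta+\theta^2 .$$

Write $Q_{XZ}=(G(Z)-G(X))/(\tau(Z)-\tau(X))$, and similarly for the other sides. By convexity in $\tau$, each of these quotients lies componentwise between the values of $q$ on its line at $t=a$ and $t=b$. Hence, for almost every $p$,

$$Q_{XZ}-Q_{XY}=\frac{\theta\,q_p(X,p)}{c-a}+O(\theta^2+W),\qquad Q_{XY}-Q_{ZY}=\frac{\theta\,q_p(Y,p)}{b-c}+O(\theta^2+W).$$

Adding the increments of $G$ around the triangle gives the identity

$$(\tau(Z)-\tau(X))(Q_{XZ}-Q_{XY})=(\tau(Y)-\tau(Z))(Q_{XY}-Q_{ZY}).$$

Both increments of $\tau$ are positive and $O(1)$. Taking norms and dividing by $\theta$, we obtain

$$\left|\nu(a,p)\frac{\tau(Z)-\tau(X)}{c-a}-\nu(b,p)\frac{\tau(Y)-\tau(Z)}{b-c}\right|\lesssim\theta+\frac W\theta .$$

It remains to replace $Z$ by $(c,pc)$. Let $h$ be the component of $H$ assigned to the direction $(0,1)$. By (2.2),

$$|\tau(Z)-\tau(c,pc)|\le L\,\big(h(c,pc)-h(c,pc+\theta)\big).$$

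The right side has integral $O(\theta)$, because the integrals of its two terms cancel except over two intervals of length $\theta/c$. Thus

$$\int_{-p_0}^{p_0}\big|\nu(a,p)S(a,c,p)-\nu(b,p)S(c,b,p)\big|\,dp\lesssim\theta+\delta/\theta .$$

Both products are $\asymp1$ by (2.2) and (2.5), so the same bound holds for the difference of their logarithms. Take $\theta$ to be a small fixed multiple of $\sqrt\delta$, or let $\theta\downarrow0$ if $\delta=0$. □

**Theorem 2.8 (Regularity).** *Let $n\ge2$ and let $K$ be a separating additive class on $D$. Every point of $D$ has a neighbourhood $U'$ of diameter less than $1$, a closed ball $B\subset D$ and a constant $A$ such that*

$$|f(x)-f(u)|\le A\operatorname{osc}_B(f)\,|x-u|\exp\Big(A\sqrt{\log(1/|x-u|)}\Big)$$

*for all $f\in K$ and all distinct $x,u\in U'$.*

*Proof.* Take the frame of Lemma 2.4, a smaller concentric ball $U'$, and a small $r_0>0$. For $u\in U'$, work in any plane with origin $u$. Choose $t_0\in[r_0/2,r_0]$ so that all $t_j=2^{-j}t_0$ are regular. By continuity and injectivity of $H$, $\omega(u,t_0)$ lies between positive constants independent of $u$.

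Put $S_j=S(t_{j+1},t_j,p)$ and $\nu_j=\nu(t_j,p)$. Apply (2.6) to the triples $(t_{j+1},t_j,t_{j-1})$ for $j=1,\dots,N$. The logarithms telescope, and the Cauchy–Schwarz inequality gives

$$\int_{-p_0}^{p_0}\left|\log\frac{\nu_{N+1}\nu_NS_N}{\nu_1\nu_0S_0}\right|dp\lesssim\sum_{j=1}^N\sqrt{\mu(t_{j-1})-\mu(t_{j+1})}\lesssim\sqrt N .$$

Now $\nu_j\asymp1$ and $S_j\asymp\omega(u,t_j)/t_j$. Hence $\omega(u,t_N)\le At_Ne^{A\sqrt N}$ with $A$ independent of $u$ and $N$. Shrink $U'$ to diameter at most $r_0/4$ and apply (2.3). □

The members need not be Lipschitz (Section 5), so their ordinary directional derivatives may be infinite. A common rescaling removes this difficulty.

**Theorem 2.9 (Subdifferential calculus).** *Let $n\ge2$, let $K$ be a separating additive class on $D$, and let $u\in D$. There are $r_j\downarrow0$ and $\omega_j>0$ such that, for every $f\in K$, the limit*

$$f'(u;v)=\lim_{j\to\infty}\frac{f(u+r_jv)-f(u)}{\omega_j}\qquad(v\in\mathbb R^n)$$

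*exists and is the support function of a nonempty compact convex set $\partial f(u)$. Moreover:*

(a) *$\partial(\lambda f+\lambda'g)(u)=\lambda\,\partial f(u)+\lambda'\,\partial g(u)$ for $f,g\in K$ and $\lambda,\lambda'\ge0$;*

(b) *for each $x\in D$ there is $\kappa(x,u)>0$, independent of $f$, such that*

$$f(x)-f(u)\ge\kappa(x,u)\,\xi^T(x-u)\qquad(f\in K,\ \xi\in\partial f(u)); \tag{2.8}$$

(c) *$u$ minimizes $f\in K$ on $D$ if and only if $0\in\partial f(u)$.*

*Proof.* Take the frame of Lemma 2.4 at $u$, a blow-up $\bar H$ along some $r_j\downarrow0$, and $\omega_j=\omega(u,r_j)$.

*Existence.* For a unit vector $v$ and $f\in K$, the quotient

$$\frac{f(u+rv)-f(u)}{h_{i(v)}(u)-h_{i(v)}(u+rv)}$$

has a finite limit as $r\downarrow0$. Indeed, both functions are convex in $\sigma$, and $h_{i(v)}$ is strictly decreasing near $u$. Hence $f'(u;\cdot)$ exists, and on the ray $\mathbb R_+v$ it is a constant multiple of $\bar h_{i(v)}$. It is quasiconvex as a pointwise limit, and continuous by (2.3). It is additive and positively homogeneous in $f$.

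*Homogeneity.* Apply Lemma 2.7 to $\bar H$, in a plane through $0$ with first axis $v$. On each ray of admissible slope, $\bar G$ is proportional to $\bar\tau$, so $\mu$ is constant. For regular $a<b$ and almost every $|p|\le p_0$, we obtain

$$S(a,c,p)/S(c,b,p)=\nu(b,p)/\nu(a,p)$$

for all rational $c\in(a,b)$. By continuity, the left side is independent of $c$ and is $\asymp1$ for all $0\le a<c<b$ and $|p|\le p_0$.

Take $a=p=0$, write $\phi(t)=\bar\tau(t,0)$, and call this ratio $\beta(b)$. Then

$$\frac c{\phi(c)}=\frac{b+(\beta(b)-1)c}{\beta(b)\phi(b)}\qquad(0<c<b).$$

So $c/\phi(c)$ is affine on $(0,\infty)$, and its value at $b$ is $\beta(b)$ times its limit at $0$. It is therefore bounded, and hence constant. Thus $\bar h_{i(v)}$ is linear on $\mathbb R_+v$, and every $f'(u;\cdot)$ is positively homogeneous.

*Convexity.* A continuous, positively homogeneous, quasiconvex function $\chi$ is convex on any convex set where it does not vanish (compare [10]). Indeed, if $\chi(v)$ and $\chi(v')$ have the same sign, quasiconvexity between $v/|\chi(v)|$ and $v'/|\chi(v')|$ gives $\chi(v+v')\le\chi(v)+\chi(v')$.

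Given $v_0\ne0$, choose a component $h$ of $H$ such that $h'(u;\cdot)<0$ on a ball about $v_0$. For $t>0$ put $\chi_t=(f+th)'(u;\cdot)$. At a point of this ball where $\chi_t\ne0$, the function $\chi_t$ is locally convex. At a point where $\chi_t=0$, neither $\chi_{t/2}$ nor $\chi_{3t/2}$ vanishes, so their average $\chi_t$ is again locally convex.

Letting $t\downarrow0$ shows that $f'(u;\cdot)$ is convex on the ball. It is therefore convex on every segment that misses $0$. By continuity and $n\ge2$, it is convex everywhere. So it is a support function, and (a) follows.

*The common factor.* Let $v=x-u\ne0$. By Theorem 2.2, for large $j$ there are $\lambda_j>0$ such that

$$f(u+r_jv)-f(u)\le\lambda_j\,(f(x)-f(u))\quad\text{for all }f\in K.$$

A member with $f(x)<f(u)$ shows that $\lambda_j/\omega_j$ is bounded. A component of $H$ with $h'(u;v)>0$ shows that it is bounded away from zero. Any subsequential limit of $\omega_j/\lambda_j$ serves as $\kappa(x,u)$, which proves (b).

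Finally, if $u$ is a minimizer then $f'(u;\cdot)\ge0$, so $0\in\partial f(u)$. The converse follows from (2.8). □

Thus all members are invex in the sense of Hanson [4], with $\partial$ in place of the gradient and with the single kernel $\kappa(x,u)(x-u)$. Conversely, (2.8) at every $u$ implies quasiconvexity, as one sees by taking $u$ inside a segment and $x$ at either end.

## 3 Second Order Structure

We now exhibit many maximal classes, and show that they contain all nondegenerate smooth finite families.

**Definition 3.1.** A *projective factor* is a continuous function $P:D\times\mathbb R^n\to\mathbb R$ such that $P(x,\lambda v)=\lambda P(x,v)$ for all real $\lambda$, and $|P(x,v)|\le N|v|$ for some constant $N>0$. On each line $x+tv$, let $\sigma$ be a nonconstant solution of $\sigma''(t)=P(x+tv,v)\sigma'(t)$. We denote by $K_P$ the cone of continuous functions that are convex in $\sigma$ on every line.

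The parameter $\sigma$ is unique up to an affine change. The parametrized lines are the geodesics of the spray $\ddot x+P(x,\dot x)\dot x=0$. Such sprays are called projectively flat and arise in Hilbert's fourth problem [7, 16]. A $C^2$ function belongs to $K_P$ exactly when

$$v^T\nabla^2f(x)v\ge P(x,v)\,\nabla f(x)^Tv\qquad(x\in D,\ v\in\mathbb R^n). \tag{3.1}$$

**Theorem 3.2 (Maximal classes).** *For every projective factor $P$, the cone $K_P$ is a separating additive class and is contained in no larger additive class. Different factors give different classes. If $n\ge2$ and a homeomorphism $\Phi$ of $D$ onto an open convex set makes $f\circ\Phi^{-1}$ convex for every $f\in K_P$, then*

$$P(x,v)=-\frac{2b^Tv}{b^Tx+b_0} \tag{3.2}$$

*for some affine function $b^Tx+b_0$ that is positive on $D$.*

*Proof.* Clearly $K_P$ is an additive class. For $a\in\mathbb R^n$, put $E_a(x)=\exp(N^2|x-a|^2)$. This function satisfies (3.1), because with $d=2N^2(x-a)^Tv$ we have $2N^2|v|^2+d^2\ge N|v||d|$. Hence $K_P$ is separating.

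Fix $u\in D$, a unit vector $v$ and $\varepsilon>0$. Write $x=u+tv+z$ with $z\perp v$, and put

$$\phi_\pm(x)=\pm t+\tfrac12(\pm P(u,v)+\varepsilon)t^2+A|z|^2 .$$

At $u$, inequality (3.1) is strict in the directions $\pm v$. By compactness it is strict in all unit directions when $A$ is large, so it holds on a closed ball about $u$.

Choose $A'>0$ so that $A'(E_u-1)-1>\phi_\pm$ near the boundary of this ball. Take the maximum of these two functions inside the ball, and $A'(E_u-1)-1$ outside. The result belongs to $K_P$ and equals $\phi_\pm$ near $u$; we keep the name $\phi_\pm$. On the line $u+tv$, with $\sigma(0)=0$ and $\sigma'(0)=1$,

$$\phi_\pm=\pm\sigma+\tfrac\varepsilon2\sigma^2+o(\sigma^2).$$

Suppose that a continuous $f$ is not convex in $\sigma$ on some line. Then a strictly concave parabola touches it from above at some point $u$, so that locally $f\le f(u)+a\sigma-\gamma\sigma^2$ with $\gamma>0$. For small $\varepsilon$ and the appropriate sign, $f+|a|\phi_\pm$ has a strict local maximum on the line and is not quasiconvex. This proves maximality.

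If the functions $\phi_\pm$ satisfy (3.1) at $u$ for another factor $P'$, then $\pm P(u,v)+\varepsilon\ge\pm P'(u,v)$ for all $\varepsilon>0$. Thus $P'=P$.

For the last assertion, the sublevel sets of the $E_a$ show that $\Phi(B\cap D)$ is convex for every closed ball $B$. A compact segment is an intersection of balls. Its image is therefore a convex arc, that is, a segment. By the local fundamental theorem of projective geometry [13], a continuous injection of a connected open subset of $\mathbb R^n$ into $\mathbb R^n$, $n\ge2$, which preserves collinearity is projective. So $\Phi$ is an affine map divided by some $b^Tx+b_0>0$.

The affine parameter of an image line then satisfies $\sigma''/\sigma'=-2b^Tv/(b^Tx+b_0)$. Testing with $\phi_\pm$ as above gives (3.2). □

**Theorem 3.3 (Smooth families).** *Let $\phi_1,\dots,\phi_m\in C^2(D)$. Suppose that every combination $\phi=\sum y_i\phi_i$ with $y\ge0$, $y\ne0$, satisfies*

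$$v\ne0,\quad\nabla\phi(x)^Tv=0\quad\Longrightarrow\quad v^T\nabla^2\phi(x)v>0\qquad(x\in D).$$

*Then on every open convex set with compact closure in $D$, all the $\phi_i$ belong to one class $K_P$, with $P$ smooth for $v\ne0$.*

*Proof.* For a unit vector $v$, put $a_i=\nabla\phi_i(x)^Tv$ and $b_i=v^T\nabla^2\phi_i(x)v$. The hypothesis gives $b_i>0$ if $a_i=0$, and $b_j/a_j<b_i/a_i$ if $a_j<0<a_i$. Hence the numbers $\pi$ with $b_i>\pi a_i$ for all $i$ form a nonempty interval.

These inequalities are open in $(x,v)$, so a partition of unity gives a smooth choice $\pi(x,v)$. The choice $\frac12(\pi(x,v)-\pi(x,-v))$ is also admissible, and it is odd in $v$. Its homogeneous extension is the required $P$. □

## 4 Duality

We first record why additive classes are the natural setting.

**Theorem 4.1 (Lagrangian duality on segments).** *Continuous quasiconvex functions $\phi_1,\dots,\phi_m$ on $D$ generate an additive class if and only if*

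$$\min_{x\in X}\max_i\,(\phi_i(x)-z_i)=\max_{y\ge0,\ \sum y_i=1}\ \min_{x\in X}\sum_iy_i(\phi_i(x)-z_i)$$

*for every compact segment $X\subset D$ and every $z\in\mathbb R^m$.*

*Proof.* For an additive class, the equality follows from Sion's minimax theorem [14]. Conversely, let $c\in X=[a,b]$, $\phi=(\phi_i)$ and $z_\lambda=(1-\lambda)\phi(a)+\lambda\phi(b)$. For $z=z_\lambda$ the right side is nonpositive, so $\phi\le z_\lambda$ at some point of $X$.

The $\lambda$ for which such a point exists in $[a,c]$, and those for which one exists in $[c,b]$, form two nonempty closed sets covering $[0,1]$. For a common $\lambda$, quasiconvexity of each $\phi_i$ gives $\phi(c)\le z_\lambda$. Hence every nonnegative combination is quasiconvex. □

Now consider (P) with $x\in D$, $n\ge2$ and $C\neq\emptyset$, under the following assumption.

**(A)** There are separating additive classes $K_0,\dots,K_r$ on $D$ such that $f_w:=f+w^T(\cdot)\in K_0$ for all $w\in C$, and $-g_i\in K_\alpha$ for $i\in I_\alpha$, $\alpha=0,\dots,r$.

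Let $\partial^\alpha$ be a subdifferential for $K_\alpha$ given by Theorem 2.9. The first order dual of [17] then makes sense without derivatives:

$$\begin{aligned}\text{(GD)}\qquad\text{maximize}\quad&f(u)+w^Tu-\sum_{i\in I_0}y_ig_i(u)\\ \text{subject to}\quad&0\in\partial^0f_w(u)+\sum_{\alpha=0}^r\sum_{i\in I_\alpha}y_i\,\partial^\alpha(-g_i)(u),\\&\sum_{i\in I_\alpha}y_ig_i(u)\le0,\quad\alpha=1,\dots,r,\\&u\in D,\quad w\in C,\quad y\ge0 .\end{aligned}$$

**Theorem 4.2 (Weak duality).** *Under (A), the value of (P) at any feasible $x$ is at least the value of (GD) at any feasible $(u,y,w)$.*

*Proof.* Put $L_0=f_w-\sum_{i\in I_0}y_ig_i$ and $L_\alpha=-\sum_{i\in I_\alpha}y_ig_i$ for $\alpha\ge1$. By the sum rule there are $\xi_\alpha\in\partial^\alpha L_\alpha(u)$ with $\sum_{\alpha=0}^r\xi_\alpha=0$.

For $\alpha\ge1$ we have $L_\alpha(x)\le0\le L_\alpha(u)$, so $\xi_\alpha^T(x-u)\le0$ by (2.8). Hence $\xi_0^T(x-u)\ge0$, and (2.8) gives $L_0(u)\le L_0(x)\le f(x)+s(x|C)$. □

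**Theorem 4.3 (Strong and strict converse duality).** *Assume (A), let $x^*$ solve (P), and let $g(x^\circ)>0$ for some $x^\circ\in D$. Then some $(x^*,y^*,w^*)$ solves (GD), and the two optimal values are equal. If $(u,y,w)$ solves (GD) and the corresponding $L_0$ is constant on no nontrivial segment, then $u=x^*$.*

*Proof.* Let $v^*$ be the value of (P). Consider the sublinear functions

$$f_w'(x^*;\cdot)\quad(w\in C,\ w^Tx^*=s(x^*|C)),\qquad(-g_i)'(x^*;\cdot)\quad(g_i(x^*)=0),$$

each formed in its own class. Suppose that all are negative at some $v$. By Theorem 2.2 and continuity, $x^*+tv$ is feasible for small $t>0$. For every $w\in C$ there is $t_w>0$ with $f_w(x^*+t_wv)<v^*$. This persists for nearby $w\in C$ and, by Theorem 2.2, for smaller positive $t$. Compactness of $C$ gives a feasible point of value less than $v^*$, a contradiction.

Since $f_w'$ is affine in $w$, the convex hull of the listed functions is compact and finite dimensional. By the minimax theorem it contains a function that is nonnegative on $\mathbb R^n$, say

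$$\lambda f_{w^*}'(x^*;\cdot)+\sum_{g_i(x^*)=0}y_i(-g_i)'(x^*;\cdot).$$

By (2.8), $(-g_i)'(x^*;x^\circ-x^*)<0$ for each active $i$, so $\lambda>0$. Put $y_i^*=y_i/\lambda$ for active $i$ and $y_i^*=0$ otherwise. Then $(x^*,y^*,w^*)$ is feasible for (GD) with value $v^*$, and it is optimal by Theorem 4.2.

Finally, let $(u,y,w)$ be optimal. The proof of Theorem 4.2 gives $\xi_0^T(x^*-u)\ge0$, so $L_0\ge L_0(u)$ on $[u,x^*]$ by (2.8). Also $L_0(x^*)\le v^*=L_0(u)$. By quasiconvexity $L_0$ is constant on $[u,x^*]$, and therefore $u=x^*$. □

## 5 Special Cases and Some Remarks

The factor $P=0$ gives the convex functions, and (3.2) gives convex functions divided by a fixed affine function. Geodesically convex functions in the Klein model of hyperbolic space form another separating additive class. For these, inequalities of the type (2.8) were used algorithmically by Martínez-Rubio [8]. For $n\ge2$, the factor $P(x,v)=v_1^3/|v|^2$ gives a translation invariant maximal class on $\mathbb R^n$ that no change of variables makes convex.

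We next show that Theorem 2.8 cannot be improved to Lipschitz continuity.

**Theorem 5.1 (Sharpness).** *Let $n\ge2$ and $0<\gamma<1/2$. On a small ball about $0$ there is a separating additive class with a member $f$ such that*

$$f(x)-f(0)\ge|x|\exp\big((\log(1/|x|))^\gamma\big)\qquad(x\neq0).$$

*Proof.* Write $l=\log(1/|x|)$, and put $T(x)=e^{l^\gamma}x$, $T(0)=0$. This is a homeomorphism between small balls. Choose $0<b<1-2\gamma$ and define

$$\chi(\rho)=\rho+\int_0^\rho(\log(1/t))^{-b}dt,\qquad f_\xi(x)=\xi^TT(x)+\chi(|T(x)|),\quad|\xi|\le2 .$$

The nonnegative multiples of the $f_\xi$ form a convex cone. On a small ball, $\chi(|\cdot|)$ is strictly convex and $1\le\chi'\le2$. So every point is the unique minimizer of some $f_\xi$, and $f_0$ has the stated growth.

It remains to prove quasiconvexity. We show that every $f_\xi$ is convex in the arc length $\sigma$ of the image under $T$ of any line. This is clear for lines through $0$.

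For another line, use polar coordinates in the plane that it spans with $0$. Let $\vartheta$ be the polar angle, $\rho=|T(x)|$ and $\varepsilon=\gamma l^{\gamma-1}$. Let $\beta_0$ and $\beta$ be the angles from the radial direction to the line and to its image. Since $d\log\rho/d\log|x|=1-\varepsilon$, we have $\tan\beta=\tan\beta_0/(1-\varepsilon)$. Thus $\beta-\beta_0$ is a smooth function of $(\beta_0,\varepsilon)$, with partial derivatives $O(\varepsilon)$ and $O(|\sin\beta|)$ respectively.

Along the line, $\vartheta+\beta_0$ is constant. Also $d\vartheta/d\sigma=\sin\beta/\rho$ and $d\varepsilon/d\sigma=O(\varepsilon/\rho)$. The curvature of the image is therefore

$$\frac{d(\vartheta+\beta)}{d\sigma}=\frac{d(\beta-\beta_0)}{d\sigma}=O\big(\varepsilon|\sin\beta|/\rho\big).$$

Put $\delta=\rho\chi''(\rho)$, so that $bl^{-b-1}\le\delta\le1$ on a small ball. For an absolute constant $A$,

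$$\rho\,\frac{d^2f_\xi}{d\sigma^2}\ge\delta\cos^2\beta+\sin^2\beta-A\varepsilon|\sin\beta|\ge(\sqrt\delta-A\varepsilon)|\sin\beta| .$$

Since $b<1-2\gamma$, we have $\varepsilon^2=o(\delta)$ as $x\to0$. The right side is thus nonnegative on a sufficiently small ball. □

Theorem 2.8 fails for $n=1$, where the real multiples of any increasing homeomorphism form a separating additive class. Theorems 2.8 and 2.9 both fail without separation, as the continuous nondecreasing functions of $x_1$ show. By Theorem 3.3, nondegenerate smooth finite families can always be placed in a separating class on relatively compact convex subdomains.

The sets $\partial f(u)$ may depend on the chosen blow-up. If some member has a nonzero gradient at $u$, then $r_j/\omega_j$ has a positive finite limit, by Theorem 2.9 applied to that member. In that case $\partial$ agrees with the gradient on members differentiable at $u$, up to one common positive factor.

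We do not claim that the parameters in Theorem 2.2 vary continuously with the line, or that every maximal class has the form $K_P$. Our results also do not contain those of [1, 2], which need only one sum to be quasiconvex but require separate variables.
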